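\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\def\vep{\varepsilon}
\def\I{\mathrm{i}}
\def\G{\mathcal{G}}
\def\EX{\mathrm{EX}}

\title{Level Crossings and the Limits of Extrapolation Estimation in Periodic Regression with Normal Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In trigonometric regression, normal measurement error of known variance $\sigma^2$ can be corrected by extrapolating the least squares criterion, at a cost that grows very fast with the frequency. We determine how much of this cost is unavoidable at high frequency. Let the waveform lie in a compact shift-invariant family of continuous periodic functions, and let the frequency be at most $\omega$. Let the covariate have an unknown law with bounded second moment, and the regression error a known law with all moments. Then the sample size required to estimate the curve to a fixed small accuracy is $\exp\{N^2\sigma^2\omega^2+O(\omega)\}$, where $N<\infty$ is the largest number of times a waveform takes one value in a period. For the shifts of a trigonometric polynomial of degree $d$, extrapolated least squares has $4d^2$ in place of $N^2$. Its exponent is therefore optimal exactly when $N=2d$, as for the sine.

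We also find the exact order of the semiparametric information for the frequency $\theta$ of a known trigonometric polynomial with nonzero first harmonic, when the true covariate and regression error are normal. The order is $\theta^2\exp\{-(d+1)^2\kappa\sigma^2\theta^2\}$ if the reliability ratio $\kappa$ is at least $d/(d+2)$, and it changes form below this threshold. Weighted extrapolation estimators reach this order as the number of weights grows.

\medskip\noindent
{\it Keywords:} Measurement error; Extrapolation; Periodic regression; Lower bound.

\noindent{\it MSC:} primary 62J02; secondary 62C20, 62G20.
\end{abstract}

\section{Introduction}

Simulation-extrapolation (SIMEX) corrects for measurement error by first making it worse. Suppose that we observe $n$ independent copies of $(Y,Z)$, where
\[
 Y=m(X)+\vep,\qquad Z=X+U,\qquad U\sim N(0,\sigma^2).
\]
The real variables $X,\vep,U$ are independent, $E\vep=0$, $\sigma^2>0$ is known, and the law $P_X$ of $X$ is unknown. The method of Cook and Stefanski (1994) adds noise of variance $\lambda\sigma^2$ to $Z$ and follows the resulting estimate back to $\lambda=-1$. Ayub and Song (2021) replace the simulation by a conditional expectation of the target function. When that expectation can be evaluated at $\lambda=-1$, they minimize it there, and no extrapolation function has to be guessed. We call the least squares version the EX estimator. It is a corrected score estimator in the sense of Stefanski (1989) and Nakamura (1990).

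The second example of Ayub and Song is $m(x)=\sin(\theta x)$. Their extrapolated criterion contains the term $\cos(2\theta Z)\exp(2\sigma^2\theta^2)$, whose variance is of order $\exp(4\sigma^2\theta^2)$. The curve oscillates at frequency $\theta$, and $2\theta$ enters only because the residual is squared. One might suspect that the factor $4$ is an artifact of least squares.

We show that, in the worst case over covariate laws, no estimator can lower it. For a general periodic curve $m(x)=g(\theta x)$ and a known regression error law, the best factor is $N^2$, where $N$ is the largest number of solutions of $g(u)=y$ in one period (Theorem \ref{thm1}). Smoothness does not affect this factor: it is $4$ for a sine, for a triangular wave and for a train of narrow pulses. The EX estimator has the factor $4d^2$ for a waveform of degree $d$ (Theorem \ref{thm2}). At a normal covariate we then determine the order of the efficiency bound (Theorems \ref{thm3} and \ref{thm4}). There the EX estimator is exponentially inefficient even for the sine. On the other hand, not knowing $P_X$ multiplies the exponent of the best asymptotic variance by at least $(d+1)^2$.

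The closest earlier results are upper bounds. Taupin (2001) and Butucea and Taupin (2008) construct estimators for general parametric $m$. The latter authors introduce weight functions, obtain root-$n$ consistency for cosine regression with known frequencies, and express their rates through the smoothness of the weighted regression function. Gorczyca et al.\ (2024) apply corrected scores to circadian data. Tsiatis and Ma (2004) characterize the efficient score when $P_X$ is unknown. Weller and Goyal (2011) compute Cram\'er--Rao bounds numerically for jittered samples, in a model with no unknown covariate law. The lower bounds of Fan and Truong (1993) concern nonparametric smoothness classes. To our knowledge, neither the optimal sample size nor the order of the semiparametric information has been determined at high frequency, even for the sine.

Several of our tools are borrowed. Moment matching on interlacing points is classical (Karlin and Studden, 1966). Moment arguments give sample size bounds for normal mixtures (Wu and Yang, 2020) and for noisy polygonal curves (Lo and Khoo, 2024). Nonnegative polynomials with prescribed zeros are standard in the recovery of positive measures (de Castro and Gamboa, 2012). We apply these devices separately on each level set of the curve. The information bound uses a form of the transform of Bargmann (1961).

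Section \ref{sec2} gives three examples. Section \ref{sec3} states the results, Section \ref{sec4} evaluates the exponents for several waveforms, and Section \ref{sec5} lists what remains open. The proofs are in the Appendix.

\section{Motivating Examples}\label{sec2}

For a finite sum $f(x)=\sum_t a_te^{\I tx}$, adding noise to $z$ and taking the conditional expectation gives $\sum_t a_te^{\I tz-\lambda\sigma^2t^2/2}$. We denote the value at $\lambda=-1$ by
\[
 \widetilde f(z)=\sum_t a_t\exp(\I tz+\sigma^2t^2/2),\qquad\mbox{so that}\quad E\widetilde f(x+U)=f(x).
\]
The EX estimator minimizes
\begin{equation}\label{Ln}
 L_n=\frac1n\sum_{i=1}^n\left\{Y_i^2-2Y_i\widetilde m(Z_i)+\widetilde{m^2}(Z_i)\right\}
\end{equation}
over the candidate curves $m$. Thus frequency $t$ costs a variance of order $\exp(\sigma^2t^2)$, and the question is which frequencies an estimator must use.

\medskip\noindent{\bf Example 1 (A hidden lattice):} Let $m(x)=\sin(\theta x)$ and
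\begin{equation}\label{kern}
 k(x)=\frac{3}{2\pi}\left(\frac{\sin x}{x}\right)^4 .
\end{equation}
Let $X$ have mass $\pi k(x)/\theta$ at each zero $x$ of $m$. Then $Y=\vep$, and $\theta$ shows only in the spacing of the lattice. By Lemma \ref{lem2} in the Appendix, $Z$ has density $q_0(z)\{1+O(e^{-2\sigma^2\theta^2+8\sigma^2\theta})\}$, where $q_0$ does not depend on $\theta$. Telling $\theta=\omega$ from $\theta=\omega-1$ therefore takes at least $\exp\{4\sigma^2\omega^2-O(\omega)\}$ observations. Here the frequency $2\theta$ appears because the sine has two zeros in each period.

\medskip\noindent{\bf Example 2 (A pulse train):} Let $g(u)=(1+\cos u)^d$. The squared residual $\{y-g(u)\}^2$ has degree $2d$ in $u$. For $y\ge0$, the loss $(y^{1/d}-1-\cos u)^2$ vanishes on the same curve and has degree $2$. It is more complicated in $y$, but the cost of correcting it for $\vep$ does not depend on the frequency.

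\medskip\noindent{\bf Example 3 (A normal covariate):} Let $m(x)=\sin(\theta x)$ and $X\sim N(0,\tau^2)$, with $\kappa=\tau^2/(\tau^2+\sigma^2)>1/2$. Extrapolate the estimating function $\{y-\sin(\theta x)\}\sin(tx)$, with $t/\theta$ fixed in $(0,1)$. As $\theta\to\infty$, its variance and the square of its expected slope are equivalent to
\[
 \tfrac18e^{\sigma^2(\theta+t)^2}\qquad\mbox{and}\qquad \tfrac14\tau^4(\theta-t)^2e^{-\tau^2(\theta-t)^2}.
\]
The choice $t=(2\kappa-1)\theta$ gives a sandwich variance $V$ that compares with that of the EX estimator as follows:
\begin{equation}\label{sine}
 V\sim\frac{\exp(4\kappa\sigma^2\theta^2)}{8\kappa^2\sigma^4\theta^2},\qquad
 V_{\EX}\sim\frac{2\sigma^4\theta^2}{\tau^4}\exp(4\sigma^2\theta^2).
\end{equation}
The second formula is a case of (\ref{VEX}) below. Theorem \ref{thm3} shows that, for normal $\vep$, the order of $V$ cannot be improved.

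\section{Optimal Extrapolation in Periodic Regression}\label{sec3}

Let $m(x)=g(\theta x)$. We first allow both the waveform $g\in\G$ and the frequency $\theta\in[0,\omega]$ to be unknown, under the following conditions.
\begin{itemize}
 \item[]{\bf (C1).} $\G$ is a nonempty set of continuous real $2\pi$-periodic functions, compact in the uniform norm and closed under the shifts $g\mapsto g(\cdot+\varphi)$.
 \item[]{\bf (C2).} The crossing number $N=\sup_{g\in\G,\,y\in\mathbb R}\#\{u\in[0,2\pi):g(u)=y\}$ is finite.
 \item[]{\bf (C3).} The law of $\vep$ is known, with mean zero and all moments finite.
\end{itemize}
Conditions (C1) and (C2) hold for the shifts of a nonconstant trigonometric polynomial of degree $d$, with $N\le2d$. They also allow nondifferentiable waveforms and infinite-dimensional families. Condition (C3) is needed only for upper bounds. We write $R$ for the supremum of $|g|$ over the waveforms under consideration.

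Call an estimator $\hat m$ {\it $\delta$-accurate} if
\[
 P\left\{\int\{\hat m(x)-g(\theta x)\}^2\,dP_X(x)\le\delta\right\}\ge\frac23
\]
for all $g\in\G$, all $\theta\in[0,\omega]$ and all $P_X$ with $EX^2\le1$. The integral is the excess of the population least squares criterion, so no identifiability condition is required. The estimate need not belong to the model. Let $n^*(\omega,\delta)$ be the least sample size at which a $\delta$-accurate estimator exists.

The device of Example 2 extends to all such families.

\begin{lem}\label{lem1}
Under (C1) and (C2), for every $\delta>0$ there is a real function
$Q(y,u;g)=\sum_{|j|\le N}\sum_{l=0}^La_{jl}(g)y^le^{\I ju}$,
with $L$ finite and $a_{jl}$ continuous on $\G$, such that for all $u$, all $|y|\le R$ and all $g\in\G$,
\[
 Q(y,u;g)\ge\{y-g(u)\}^2,\qquad Q(g(u),u;g)\le\delta/2 .
\]
\end{lem}

Under (C3) there is a unique polynomial $H_l$ with $EH_l(y+\vep)=y^l$, because the map $H\mapsto EH(\cdot+\vep)$ is triangular with unit diagonal on polynomials.

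\begin{center}
\fbox{\begin{minipage}{5.6in}
{\bf Low-Frequency Extrapolation Algorithm}
\begin{enumerate}
\item Take the function $Q$ of Lemma \ref{lem1} as the loss.
\item Correct it for $\vep$ and extrapolate it to $\lambda=-1$, which gives
\[
 M_n(g,\theta)=\frac1n\sum_{i=1}^n\sum_{j,l}a_{jl}(g)H_l(Y_i)\exp(\I j\theta Z_i+j^2\sigma^2\theta^2/2).
\]
\item Minimize $M_n$ over $\G\times[0,\omega]$ and return $\hat m(x)=\hat g(\hat\theta x)$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{thm}\label{thm1}
Assume (C1)--(C3). There is a $\delta_0>0$, depending only on $\G$, with the following property. For each $\delta\in(0,\delta_0]$ there is a $C$, not depending on $\omega$, such that for all $\omega\ge C$,
\[
 \exp(N^2\sigma^2\omega^2-C\omega)\le n^*(\omega,\delta)\le C\omega\exp(N^2\sigma^2\omega^2).
\]
The algorithm above achieves the upper bound. The lower bound holds even if $\theta=\omega$ is known and $\vep=0$.
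\end{thm}

The next theorem gives the corresponding sample size for least squares.

\begin{thm}\label{thm2}
Assume (C3), and let $\G$ consist of the shifts of a real trigonometric polynomial $g(u)=\sum_{|j|\le d}c_je^{\I ju}$ with $d\ge1$ and $c_d\ne0$. Let $\hat m_{\EX}$ minimize (\ref{Ln}) over the curves $g(\theta x+\varphi)$ with $\theta\in[0,\omega]$.
\begin{itemize}
\item[(a)] For each $\delta>0$ there is a $C$ such that $\hat m_{\EX}$ is $\delta$-accurate whenever $\omega\ge1$ and $n\ge C\omega\exp(4d^2\sigma^2\omega^2)$.
\item[(b)] Let the truth be $m(x)=g(x)$ and $X\sim N(0,1)$. If $\omega\to\infty$ and $n=o\{\exp(4d^2\sigma^2\omega^2)\}$, then $\int(\hat m_{\EX}-m)^2dP_X>|c_d|^2$ with probability tending to one.
\end{itemize}
\end{thm}

In this setting, then, the EX estimator has the optimal exponent if and only if $g$ takes some value $2d$ times in a period.

We turn to asymptotic variances. Now only $\theta$ is unknown in the curve, and we let $n\to\infty$ before $\theta\to\infty$.
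\begin{itemize}
 \item[]{\bf (C4).} The waveform $g(u)=\sum_{|j|\le d}c_je^{\I ju}$ is real and known, with $c_1c_d\ne0$.
 \item[]{\bf (C5).} The true laws are $X\sim N(0,\tau^2)$ and $\vep\sim N(0,\sigma_\vep^2)$, with $\tau,\sigma_\vep>0$.
\end{itemize}
Put $\kappa=\tau^2/(\tau^2+\sigma^2)$. The score for $\theta$ is $S=E\{Xg'(\theta X)\vep/\sigma_\vep^2\mid Y,Z\}$. If both laws are known, the information is $I_0(\theta)=ES^2$. If $P_X$ is unknown, it is
\[
 I(\theta)=\inf_sE\left[S-E\{s(X)\mid Y,Z\}\right]^2,
\]
where $s$ ranges over bounded functions with $Es(X)=0$. No regular estimator has asymptotic variance below $1/I(\theta)$ (Bickel et al., 1993). Let $\psi_{\EX}$ be $-1/2$ times the derivative in $\theta$ of a summand of (\ref{Ln}). The EX estimator has sandwich variance $V_{\EX}=E\psi_{\EX}^2/(E\dot\psi_{\EX})^2$, where a dot denotes $\partial/\partial\theta$. The symbol $\asymp$ means that the ratio of the two sides is bounded away from $0$ and $\infty$.

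\begin{thm}\label{thm3}
Assume (C4) and (C5). As $\theta\to\infty$,
\[
 I_0(\theta)\asymp\theta^2e^{-\kappa\sigma^2\theta^2},\qquad
 I(\theta)\asymp\theta^{r}e^{-\gamma\sigma^2\theta^2},\qquad
 V_{\EX}(\theta)\asymp\theta^2e^{4d^2\sigma^2\theta^2},
\]
where
\[
 \begin{array}{lll}
 r=2,&\gamma=(d+1)^2\kappa,&\mbox{if }\kappa\ge d/(d+2),\\[4pt]
 r=1,&\gamma=(1+\kappa)\left\{d^2/2+\kappa/(1-\kappa)\right\},\quad&\mbox{if }\kappa<d/(d+2).
 \end{array}
\]
\end{thm}

The exponent $\gamma$ is continuous and increasing in $\kappa$, and $(d+1)^2\kappa\le\gamma<4d^2$. For the sine with $\kappa\ge1/3$, $I(\theta)$ is the fourth power of $I_0(\theta)$, up to a factor polynomial in $\theta$.

The order of $1/I(\theta)$ can be reached without knowing either law. For a trigonometric sum $v$, and with $m(x)=g(\theta x)$, define
\begin{equation}\label{psiv}
 \psi_v(Y,Z;\theta)=Y\widetilde v(Z)-\widetilde{vm}(Z).
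\end{equation}
Fix distinct positive numbers $t_1,t_2,\ldots$ with a finite accumulation point. Let $\Psi$ be the vector consisting of $\psi_{\EX}$ and the functions $\psi_v$ for $v(x)=\cos(t_jx)$ and $v(x)=\sin(t_jx)$, $j\le K$. Let $\hat\theta_{\EX}$ minimize (\ref{Ln}) over a compact interval $\Theta\subset(0,\infty)$. Let $\bar\Psi,\hat\Sigma_1,\hat\Sigma_0$ be the sample means of $\Psi,\dot\Psi,\Psi\Psi^T$ at $\hat\theta_{\EX}$. The weighting of Hansen (1982) gives the one-step estimator
\[
 \hat\theta_K=\hat\theta_{\EX}-(\hat\Sigma_1^T\hat\Sigma_0^{-1}\hat\Sigma_1)^{-1}\hat\Sigma_1^T\hat\Sigma_0^{-1}\bar\Psi .
\]

\begin{thm}\label{thm4}
Assume (C4). Let $\theta$ be interior to $\Theta$, let $X$ have a density and finite variance, and let $0<E\vep^2<\infty$. Then for each $K$, $\sqrt n(\hat\theta_K-\theta)\Longrightarrow N(0,V_K)$, where $V_{\EX}=V_0\ge V_1\ge V_2\ge\cdots$. If (C5) also holds, there is a $C$ such that for all large $\theta$,
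\[
 1/I(\theta)\le\lim_{K\to\infty}V_K(\theta)\le C/I(\theta).
\]
\end{thm}

\section{Numerical Illustration}\label{sec4}

The table lists the coefficients of $\sigma^2\omega^2$ or $\sigma^2\theta^2$ in the exponents. They are evaluated from the theorems, and no simulation is involved.

\begin{center}
\begin{tabular}{l|cc|c|c|cc}
\hline\hline
 &&&EX&Best sample size&\multicolumn{2}{c}{Best variance, $\gamma$}\\
 Waveform&$d$&$N$&$4d^2$&$N^2$&$\kappa=0.8$&$\kappa=0.5$\\ \hline
 $\sin u$&1&2&4&4&3.2&2\\
 $\cos u+\cos 2u$&2&4&16&16&7.2&4.5\\
 $(1+\cos u)^2$&2&2&16&4&7.2&4.5\\
 $(1+\cos u)^4$&4&2&64&4&20&13.5\\
 triangular wave&--&2&--&4&--&--\\ \hline\hline
\end{tabular}
\end{center}

In the third and fourth rows $\gamma>N^2$. These curves can be estimated to any fixed accuracy from a sample far smaller than $1/I(\theta)$, so the efficiency bound overstates the sample size they require.

The value $\kappa=0.8$ corresponds to $\tau^2=1$ and $\sigma^2=0.25$, one of the settings in the exponential regression simulations of Ayub and Song. For the sine in this setting, the leading terms in (\ref{sine}) have ratio $V_{\EX}/V\sim0.04\,\theta^4e^{0.2\theta^2}$. This expression is about $20$ at $\theta=3$ and about $250$ at $\theta=4$.

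\section{Discussion}\label{sec5}

In both problems the optimum is reached by direct extrapolation to $\lambda=-1$. Where the EX estimator loses, the loss comes from the choice of least squares as the target function. The sample size is governed by the real solutions of $g(u)=y$. The proof of Theorem \ref{thm3} shows that the asymptotic variance also depends on the complex solutions, which is why $d$ replaces $N$.

Several questions remain. The constant in the upper bound of Theorem \ref{thm1} comes from compactness, and we have not determined its dependence on $\delta$. That bound uses finitely many known moments of $\vep$, which the EX estimator does not need. When $N<2d$, we do not know the optimal exponent for an unknown error law. The covariates in our lower bounds have unbounded support, and the bounds do not cover covariates confined to a fixed interval. Theorem \ref{thm4} does not say how large $K$ must be, although one well-chosen weight suffices in Example 3.

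\section{Appendix}

The letters $c,C$ denote positive constants that do not depend on $n$, $\omega$ or $\theta$, and $\phi(\cdot\,;v)$ is the $N(0,v)$ density.

\medskip\noindent{\it Proof of Lemma \ref{lem1}:} Let $\eta=\delta/6$ and fix $(g_0,y_0)\in\G\times[-R,R]$. Put
\[
 \Pi(u)=\prod_{v\in[0,2\pi):\,g_0(v)=y_0}\{1-\cos(u-v)\},
\]
an empty product being $1$. This is a nonnegative trigonometric polynomial of degree at most $N$, and it vanishes exactly where $g_0=y_0$. It is bounded away from zero on the compact set where $(y_0-g_0)^2\ge\eta/2$. Hence, for large $M$, the polynomial $T=\eta/2+M\Pi$ satisfies
\[
 T(u)>\{y-g(u)\}^2\ \mbox{ for all }u,\qquad g(u)\ne y\ \mbox{ whenever }T(u)\ge\eta,
\]
at $(g,y)=(g_0,y_0)$. These are strict inequalities on compact sets of $u$, so they persist in a neighborhood of $(g_0,y_0)$.

Choose a finite cover of $\G\times[-R,R]$ by such neighborhoods, with polynomials $T_s$ and a subordinate continuous partition of unity $\chi_s$. The function $\sum_s\chi_s(g,y)T_s(u)$ is at least $\{y-g(u)\}^2$, and it is at most $\eta$ when $y=g(u)$. Replace each $\chi_s(g,\cdot)$ by its Bernstein polynomial of degree $L$ on $[-R,R]$. By uniform continuity, this changes the sum by at most $\eta$ everywhere when $L$ is large. Adding $\eta$ gives $Q$. \hfill$\Box$

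\begin{lem}\label{lem2}
Let $\omega>4$, and let $P_{\omega,u}$ put mass $2\pi k(x)/\omega$ at each $x$ with $\omega x\equiv u\pmod{2\pi}$, where $k$ is given by (\ref{kern}). Then $P_{\omega,u}$ is a probability measure with second moment $3/4$. If $X\sim P_{\omega,u}$, then $Z$ has density $\sum_{j\in\mathbb Z}q_j(z)e^{-\I ju}$, where $q_0=k*\phi(\cdot\,;\sigma^2)$, the $q_j$ do not depend on $u$, and
\[
 |q_j(z)|\le Cq_0(z)\exp(-j^2\sigma^2\omega^2/2+4|j|\sigma^2\omega).
\]
\end{lem}

\noindent{\it Proof:} We apply the Poisson summation formula
\[
 \frac{2\pi}{\omega}\sum_{\omega x\equiv u}f(x)=\sum_je^{-\I ju}\int f(x)e^{\I j\omega x}dx .
\]
The functions $k$ and $x^2k$ have integrals $1$ and $3/4$, and their Fourier transforms vanish outside $[-4,4]$. This proves the first assertion. Taking $f(x)=k(x)\phi(z-x;\sigma^2)$ gives the expansion of the density. With $t=j\omega$, a shift of the contour yields
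\[
 q_j(z)=e^{\I tz-\sigma^2t^2/2}\,Ek(z+U+\I\sigma^2t).
\]
The bound follows from $|k(x+\I y)|\le Ce^{4|y|}(1+|x|)^{-4}$, from $E(1+|z+U|)^{-4}\le C(1+|z|)^{-4}$, and from $q_0(z)\ge c\int_z^{z+\pi}k\ge c(1+|z|)^{-4}$. \hfill$\Box$

\medskip\noindent{\it Proof of Theorem \ref{thm1}:}

{\it Upper bound.} For $T\ge1$, a smooth function $f$ on $[-T,T]$ satisfies $\sup|f|^2\le\int(2|f|^2+|f'|^2)$. Hence, for a fixed polynomial $H$,
\begin{equation}\label{emp}
 E\sup_{|t|\le T}\Big|\frac1n\sum_{i=1}^nH(Y_i)e^{\I tZ_i}-EH(Y)e^{\I tZ}\Big|^2\le\frac{2T}{n}E\{H(Y)^2(2+Z^2)\}\le\frac{CT}{n}.
\end{equation}
The last step uses $|Y|\le R+|\vep|$, the independence of $\vep$ and $Z$, and $EX^2\le1$.

Let $m(x)=g_0(\theta_0x)$ be the true curve. Then $M(g,\theta):=EM_n(g,\theta)=EQ(m(X),\theta X;g)$. By (\ref{emp}), $E\sup|M_n-M|^2\le C\omega e^{N^2\sigma^2\omega^2}/n$. At the stated sample size, $\sup|M_n-M|\le\delta/4$ with probability at least $2/3$. On that event Lemma \ref{lem1} gives
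\[
 \int(\hat m-m)^2dP_X\le M(\hat g,\hat\theta)\le M(g_0,\theta_0)+\delta/2\le\delta .
\]

{\it Lower bound, Step 1: an interval of levels with $N$ crossings.} We regard $u$ as a point of the circle. Choose $g\in\G$ and a level $y_0$ with $N$ preimages. They cut the circle into $N$ open arcs. On $p\ge N/2$ of these, $g-y_0$ has the same sign, say positive. Split each of the $p$ arcs at a point where $g$ is largest, and let $y_1>y_0$ be the least of the $p$ maxima. Each $w\in(y_0,y_1)$ is attained inside each of the $2p$ subarcs. By (C2), $2p=N$, and the level set $S_w=g^{-1}(w)$ consists of exactly one point in each subarc. By uniqueness and compactness, these points depend continuously on $w$.

Fix a compact interval $J\subset(y_0,y_1)$ of positive length, and let $B=g^{-1}(J)$. This set has interior points. Choose $\Delta>0$ so small that $B'=B\cap(B+\Delta)$ has interior points, and that the points of $S_w$ are at least $2\Delta$ apart for every $w\in J$.

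{\it Step 2: matching harmonics.} For $w\in J$, list $S_w\cup(S_w+\Delta)$ as $u_1<\cdots<u_{2N}<u_1+2\pi$. The two sets alternate, and neighboring points are at least $\Delta$ apart. The numbers
\[
 \alpha_i=\prod_{l\ne i}\frac1{\sin\{(u_i-u_l)/2\}}
\]
alternate in sign and satisfy $1\le|\alpha_i|\le C$. With $\zeta_i=e^{\I u_i}$, the number $\alpha_i$ equals $\zeta_i^{N-1}/\prod_{l\ne i}(\zeta_i-\zeta_l)$ times a factor that does not depend on $i$. Lagrange interpolation gives $\sum_i\zeta_i^s/\prod_{l\ne i}(\zeta_i-\zeta_l)=0$ for $0\le s\le2N-2$. Therefore $\sum_i\alpha_ie^{\I ju_i}=0$ for $|j|<N$.

Normalizing the $|\alpha_i|$, we obtain probability measures $\mu_{0,w}$ on $S_w$ and $\mu_{1,w}$ on $S_w+\Delta$. They are continuous in $w$, all their atoms have mass at least $c$, and their Fourier coefficients agree for $|j|<N$.

{\it Step 3: two models.} Put $m_0(x)=g(\omega x)$ and $m_1(x)=g(\omega x-\Delta)$. In model $a\in\{0,1\}$ the curve is $m_a$, and $X$ is generated as follows. Draw $v$ uniformly from $B$, set $w=g(v)$, draw $u\sim\mu_{a,w}$, and draw $X\sim P_{\omega,u}$. Then $EX^2=3/4$, and $m_a(X)=w$ has the same law in both models.

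Let $p_a(z\mid w)$ be the conditional density of $Z$. For large $\omega$, Lemma \ref{lem2} and Step 2 give
\[
 p_0\ge q_0/2,\qquad |p_1-p_0|\le2\sum_{|j|\ge N}|q_j|\le Cq_0\,e^{-N^2\sigma^2\omega^2/2+4N\sigma^2\omega}.
\]
So the two laws of $(w,Z)$ have chi-squared divergence $\chi^2\le Ce^{-N^2\sigma^2\omega^2+8N\sigma^2\omega}$. Adding $\vep$ to $w$ cannot increase it. By Pinsker's inequality, the total variation distance between the two samples is at most $(n\chi^2/2)^{1/2}$.

Since $\mu_{a,g(v)}$ has mass at least $c$ at $v+a\Delta$, both covariate laws $P_{X,0},P_{X,1}$ dominate the measure $c\int_{B'}P_{\omega,u}\,du$. Hence every function $f$ satisfies
\[
 \sum_{a=0}^1\int(f-m_a)^2dP_{X,a}\ge\frac c2\int_{B'}\{g(u)-g(u-\Delta)\}^2du=:3\delta_0 .
\]
The integrand is positive on $B'$ by the choice of $\Delta$, so $\delta_0>0$, and $\delta_0$ depends only on $\G$. For $\delta\le\delta_0$, no estimate has loss at most $\delta$ in both models. A $\delta$-accurate estimator thus forces the total variation distance to be at least $1/3$. It follows that $n\ge2/(9\chi^2)$. \hfill$\Box$

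\medskip\noindent{\it Proof of Theorem \ref{thm2}:} For (a), repeat the proof of the upper bound with $Q=\{y-g(u)\}^2$, which has degree $2d$ in $u$. The resulting $M_n$ differs from $L_n$ by a constant.

For (b), put $D_n(\varphi,\theta)=L_n-n^{-1}\sum_iY_i^2$ and $r_n=n^{-1/2}e^{2d^2\sigma^2\omega^2}$, so that $r_n\to\infty$. The function $ED_n$ is bounded, and (\ref{emp}) gives
\begin{equation}\label{low}
 \sup_{\varphi,\ \theta\le\omega/2}|D_n|=O_P\big(1+(\omega/n)^{1/2}e^{d^2\sigma^2\omega^2/2}\big)=o_P(r_n).
\end{equation}
At $\theta=\omega$, $D_n$ is a trigonometric polynomial in $\varphi$. Its coefficients of orders $0$ and $2d$ are
\[
 A_0=\sum_j|c_j|^2-2c_0\bar Y=O_P(1),\qquad A_{2d}=c_d^2\,r_n\,n^{-1/2}\sum_ie^{2\I d\omega Z_i}.
\]
No Fourier coefficient of a nonnegative function exceeds its mean in modulus. Hence $\min_\varphi D_n(\varphi,\omega)\le A_0-|A_{2d}|$.

Every subsequence has a further subsequence along which $n$ is constant or tends to infinity. Along it, $n^{-1/2}\sum_i\sin(2d\omega Z_i)$ converges in law to a limit without atoms. In the first case the limit is a normalized sum of sines of independent uniform angles, and in the second it is $N(0,1/2)$. Thus $r_n/|A_{2d}|=O_P(1)$. Comparison with (\ref{low}) shows that $\hat\theta>\omega/2$ with probability tending to one. Finally, uniformly in $\varphi$ and $\theta>\omega/2$,
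\[
 E\{g(\theta X+\varphi)-g(X)\}^2\to\sum_{j\ne0}|c_j|^2+E\{g(X)-c_0\}^2\ge2|c_d|^2 .
\]
This proves (b). \hfill$\Box$

\medskip\noindent{\it Proof of Theorem \ref{thm3}:} Throughout, $\theta$ is large.

{\it Step 1: $V_{\EX}$ and $I_0$.} The terms of $\psi_{\EX}$ with frequency $\pm2d\theta$ add up to
\[
 -\mathrm{Re}\left\{c_d^2(4d^2\sigma^2\theta+2\I dZ)\,e^{2\I d\theta Z+2d^2\sigma^2\theta^2}\right\}.
\]
The other terms have $L^2$ norm $O(\theta e^{(2d-1)^2\sigma^2\theta^2/2})$. Also $-E\dot\psi_{\EX}=E\{X^2g'(\theta X)^2\}\to\tau^2\sum_jj^2|c_j|^2$. Hence
\begin{equation}\label{VEX}
 V_{\EX}\sim\frac{8d^4|c_d|^4\sigma^4\theta^2}{(\tau^2\sum_jj^2|c_j|^2)^2}\,e^{4d^2\sigma^2\theta^2}.
\end{equation}

Given $Z=z$, the covariate is $N(\kappa z,\kappa\sigma^2)$. The conditional density of $Y$ is therefore
\[
 p(y\mid z)=\sum_jp_j(y)e^{\I j\kappa\theta z-j^2\kappa\sigma^2\theta^2/2},\qquad
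 p_j(y)=\frac1{2\pi}\int_0^{2\pi}\phi(y-g(u);\sigma_\vep^2)e^{-\I ju}du .
\]
Since $|p_j|\le p_0$, we have
\begin{equation}\label{comp}
 p_0(y)/2\le p(y\mid z)\le2p_0(y)
\end{equation}
and
\[
 \dot p(y\mid z)=-2\kappa\sigma^2\theta e^{-\kappa\sigma^2\theta^2/2}\left[\mathrm{Re}\{p_1(y)e^{\I\kappa\theta z}\}+O\{p_0(y)(1+|z|)/\theta\}\right].
\]
The function $p_1$ is not identically zero, because $\int yp_1(y)dy=c_1$. As $S=\dot p/p$, this gives the order of $I_0$.

{\it Step 2: a Fourier representation.} Set
\[
 \rho=\tau^2+\sigma^2,\quad\beta=\frac{1+\kappa}2,\quad a=\beta\sigma^2,\quad b=2\beta\tau^2,\quad A=2\tau^2+\sigma^2,\quad W(x)=e^{x^2/(2A)},
\]
and note that $A=2\beta\rho$. By Plancherel's theorem, the formula
\[
 \psi(z)=\beta^{1/2}e^{z^2/(4\rho)}\int f(\xi)e^{a\xi^2/2+\I\beta\xi z}d\xi
\]
is a bijection between $\psi\in L^2(P_Z)$ and $f\in L^2(e^{a\xi^2}d\xi)$. Under it,
\begin{equation}\label{barg}
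 E|\psi(Z)|^2=\sqrt{2\pi/\rho}\int|f|^2e^{a\xi^2}d\xi,\qquad E\psi(x+U)=W(x)\int f(\xi)e^{\I\xi x}d\xi .
\end{equation}
The second identity is a Gaussian integral when $f$ has compact support, and it extends by continuity. Another Gaussian integral gives
\[
 D(\xi):=E\{XW(X)e^{\I\xi X}\}=\I\sqrt{2\beta}\,b\,\xi e^{-b\xi^2/2}.
\]
Define
\[
 \Omega(\xi)=e^{a(|\xi|+d\theta)^2},\qquad J_j=J_{-j}=\int\frac{|D(\xi-j\theta)|^2}{\Omega(\xi)}\,d\xi .
\]
We shall prove that $I(\theta)\asymp J_1$.

{\it Step 3: the size of $J_j$.} For $j\ge1$, the substitution $\xi=\theta t$ gives
\[
 J_j=C\theta^3\int(t-j)^2e^{-\theta^2\Gamma_j(t)}dt,\qquad\Gamma_j(t)=b(t-j)^2+a(|t|+d)^2 .
\]
The minimum $\Gamma_j^*$ of $\Gamma_j$ is attained at $t_j^*=\max\{0,(bj-ad)/(a+b)\}<j$, and $\Gamma_j(t)\ge\Gamma_j^*+(a+b)(t-t_j^*)^2$. So $J_j\le Cj^2\theta^2e^{-\Gamma_j^*\theta^2}$. As a function of real $j\ge1$, $\Gamma_j^*$ has derivative $2b(j-t_j^*)\ge c$, whence $\Gamma_j^*\ge\Gamma_1^*+c(j-1)$.

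The inequality $b\ge ad$ is equivalent to $\kappa\ge d/(d+2)$. When it holds, $\Gamma_1$ has zero right derivative at $t_1^*$, and $\Gamma_1^*=(d+1)^2ab/(a+b)=(d+1)^2\kappa\sigma^2$. When it fails, $\Gamma_1$ has a corner at $t_1^*=0$ with both slopes nonzero, and $\Gamma_1^*=b+ad^2$. In both cases $\Gamma_1^*=\gamma\sigma^2$. The peak of the integrand has width of order $\theta^{-1}$ in the first case and $\theta^{-2}$ in the second. Laplace's method gives
\begin{equation}\label{J}
 J_1\asymp\theta^re^{-\gamma\sigma^2\theta^2},\qquad\sum_{j\ge2}J_j^{1/2}=o(J_1^{1/2}).
\end{equation}

{\it Step 4: $I(\theta)\le CJ_1$.} As in Tsiatis and Ma (2004), a centered function $\psi(Y,Z)$ is orthogonal to all the nuisance scores if and only if $E(\psi\mid X)=0$. Hence
\begin{equation}\label{dual}
 I(\theta)=\sup\{(E\psi S)^2:\ E\psi^2=1,\ E(\psi\mid X)=0\}.
\end{equation}
Fix such a $\psi$. For complex $w$ put $\psi_w(z)=\int\psi(y,z)\phi(y-w;\sigma_\vep^2)dy$. Since $p_0(y)\ge c\exp\{-(|y|+R)^2/(2\sigma_\vep^2)\}$, the integral $\int|\phi(y-w;\sigma_\vep^2)|^2/p_0(y)\,dy$ is locally bounded in $w$. By (\ref{comp}) and the Cauchy--Schwarz inequality, $w\mapsto\psi_w$ is an entire function with values in $L^2(P_Z)$. Its transform $f_w$ from Step 2 satisfies
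\begin{equation}\label{fw}
 \int|f_w|^2e^{a\xi^2}d\xi\le C\qquad(|w|\le R+1).
\end{equation}

The function $F(x,w)=\int f_w(\xi)e^{\I\xi x}d\xi$ is entire on $\mathbb C^2$, and $W(x)F(x,w)=E\psi(w+\vep,x+U)$ for real $x,w$. The condition $E(\psi\mid X)=0$ says that $F(x,g(\theta x))=0$ for real $x$, and hence for complex $x$. Therefore
\[
 G(x,w)=\frac{F(x,w)}{w-g(\theta x)}
\]
is entire, and $G=\partial F/\partial w$ on the curve $w=g(\theta x)$. Conditioning on $X$ in $E\psi S=E\{\psi Xg'(\theta X)\vep\}/\sigma_\vep^2$ gives
\begin{equation}\label{slope}
 E\psi S=E\{XW(X)g'(\theta X)G(X,g(\theta X))\}.
\end{equation}

We claim that for every $w\in[-R,R]$ there is an $h_w$ with
\begin{equation}\label{div}
 G(x,w)=\int h_w(\xi)e^{\I\xi x}d\xi,\qquad\int|h_w|^2\Omega\,d\xi\le C .
\end{equation}
On a strip $|\mathrm{Im}\,x|\le y_0$, choose $R'\ge1+\sup|g(\theta x)|$. Cauchy's formula reads
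\[
 G(x,w)=\frac1{2\pi\I}\oint_{|\zeta|=R'}\frac{F(x,\zeta)\,d\zeta}{\{\zeta-g(\theta x)\}(\zeta-w)} .
\]
It shows that $G(\cdot,w)$ has bounded $L^2$ norms on the horizontal lines of the strip. The theorem of Paley and Wiener (1934) for a strip states that a holomorphic function with this property is, on each interior line $\mathrm{Im}\,x=y$, the Fourier--Plancherel transform of $h(\xi)e^{-\xi y}$ for a single function $h$. Since $y_0$ is arbitrary, this defines $h_w$ and applies to every $y$.

There is a constant $C_1$ such that $|w-g(u)|\ge\frac12|c_d|e^{d|\mathrm{Im}\,u|}$ whenever $|w|\le R$ and $|\mathrm{Im}\,u|\ge C_1$. Plancherel's theorem on the line $\mathrm{Im}\,x=y$ gives
\[
 e^{2d\theta|y|}\int|h_w|^2e^{-2\xi y}d\xi\le C\int|f_w|^2e^{-2\xi y}d\xi\qquad(|y|\ge C_1/\theta).
\]
Multiply by $e^{-y^2/a}$ and integrate over $|y|\ge C_1/\theta$. Since $\int e^{-2\xi y-y^2/a}dy=\sqrt{\pi a}\,e^{a\xi^2}$, the right side is at most $C$ by (\ref{fw}). On the left, keep only those $y$ whose sign is opposite to that of $\xi$. Once $ad\theta\ge C_1/\theta$,
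\[
 \int_{C_1/\theta}^\infty e^{2(|\xi|+d\theta)y-y^2/a}dy\ge\tfrac12\sqrt{\pi a}\,\Omega(\xi).
\]
This proves (\ref{div}).

For real $x$, expand $g'(u)G(x,g(u))=\sum_jG_j(x)e^{-\I ju}$. The left side is the derivative of a periodic function of $u$, so $G_0=0$. By (\ref{fw}) and the maximum principle in $w$, $|G(x,w)|\le C$ for real $x$ and $|w|\le R+1$. Cauchy's estimates and two integrations by parts then give $|G_j(x)|\le C/j^2$. Since $E|X|W(X)<\infty$, we may put $u=\theta X$ and sum under the expectation in (\ref{slope}):
\[
 E\psi S=\sum_{j\ne0}\frac1{2\pi}\int_0^{2\pi}g'(u)e^{\I ju}\int h_{g(u)}(\xi)D(\xi-j\theta)\,d\xi\,du .
\]
The Cauchy--Schwarz inequality, (\ref{div}) and (\ref{J}) yield $|E\psi S|\le C\sum_{j\ge1}J_j^{1/2}\le CJ_1^{1/2}$.

{\it Step 5: $I(\theta)\ge cJ_1$.} Let $\mathcal V$ be the complex span of the functions $e^{\pm\I t_jx}$, with $t_1,t_2,\ldots$ as in Section \ref{sec3}. Each $v\in\mathcal V$ can be written as $v(x)=W(x)\int h(\xi)e^{\I\xi x}d\xi$. The function $e^{\I tx}$ corresponds to $h(\xi)=\phi(\xi-t;1/A)$, which lies in $L^2(\Omega\,d\xi)$ because $A>a$. The resulting functions $h$ are dense in that space. Indeed, if $h_0$ is orthogonal to all of them, then the entire function
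\[
 t\mapsto\int\overline{h_0(\xi)}\,\Omega(\xi)e^{-A\xi^2/2+At\xi}d\xi
\]
vanishes at every $t_j$. It therefore vanishes identically, and Fourier uniqueness gives $h_0=0$.

The function $\psi_v$ of (\ref{psiv}) satisfies $E(\psi_v\mid X)=0$. The transforms of $\widetilde v$ and $\widetilde{vm}$ are $h$ and $\sum_jc_jh(\cdot-j\theta)$. Since $E(Y^2\mid Z)\le C$, formula (\ref{barg}) gives $E|\psi_v|^2\le C\int|h|^2\Omega\,d\xi$. Moreover,
\[
 E\psi_vS=E\{v(X)Xg'(\theta X)\}=\int h\Lambda\,d\xi,\qquad\Lambda(\xi)=\sum_j\I jc_jD(\xi+j\theta).
\]

We have $\int|\Lambda|^2/\Omega\,d\xi\ge cJ_1$. To see this, note that the terms with $|j|\ge2$ are negligible by (\ref{J}). On the interval $C_2/\theta\le\xi\le(1+t_1^*)\theta/2$, with $C_2$ a large constant,
\[
 \frac{|D(\xi+\theta)|}{|D(\xi-\theta)|}=\frac{\theta+\xi}{\theta-\xi}\,e^{-2b\theta\xi}\le\frac12 ,
\]
so the sum of the terms $j=\pm1$ has modulus at least $|c_1D(\xi-\theta)|/2$ there. By the peak widths found in Step 3, this interval carries a fixed fraction of $J_1$.

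By density, some $v\in\mathcal V$ has $|E\psi_vS|^2\ge cJ_1E|\psi_v|^2>0$. Both sides are additive over the real and imaginary parts of $v$, so one of these parts satisfies the same inequality. Thus
\begin{equation}\label{att}
 \sup_{v\in\mathcal V,\ v\ \mathrm{real},\ v\ne0}\ \frac{(E\psi_vS)^2}{E\psi_v^2}\ge cJ_1 .
\end{equation}
Together with (\ref{dual}), Step 4 and (\ref{J}), this completes the proof. \hfill$\Box$

\medskip\noindent{\it Proof of Theorem \ref{thm4}:} At a candidate $\theta'$, we have $EL_n=E\vep^2+E\{g(\theta'X)-g(\theta X)\}^2$. Since $X$ has a density and $g$ is analytic, the last term vanishes only if the two curves coincide. Comparing highest frequencies then gives $\theta'=\theta$. Also $-E\dot\psi_{\EX}=E\{X^2g'(\theta X)^2\}>0$.

On $\Theta$, the summands of $L_n$ and the entries of $\Psi\Psi^T$ and $\dot\Psi$ are continuous in the parameter and bounded by a multiple of the integrable variable $(1+\vep^2)(1+Z^2)$. The uniform law of large numbers and a Taylor expansion therefore give $\hat\theta_{\EX}-\theta=O_P(n^{-1/2})$. They also give $\hat\Sigma_1\to\Sigma_1=E\dot\Psi\ne0$ and $\hat\Sigma_0\to\Sigma_0=E\Psi\Psi^T$ in probability.

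The matrix $\Sigma_0$ is nonsingular. Indeed, a combination $\alpha^T\Psi$ has the form $Yf_1(Z)-f_2(Z)$, so its variance is at least $E\vep^2\,Ef_1(Z)^2$. If this is zero, then $Ef_1(x+U)\equiv0$. But $Ef_1(x+U)$ is the combination, with coefficients $\alpha$, of the linearly independent functions $xg'(\theta x)$, $\cos(t_jx)$ and $\sin(t_jx)$. Hence $\alpha=0$.

Expanding $\bar\Psi$ about $\theta$, we find
\[
 \hat\theta_K-\theta=-(\Sigma_1^T\Sigma_0^{-1}\Sigma_1)^{-1}\Sigma_1^T\Sigma_0^{-1}\,\frac1n\sum_{i=1}^n\Psi(Y_i,Z_i;\theta)+o_P(n^{-1/2}).
\]
Since $E(\Psi\mid X)=0$, asymptotic normality follows, with
\[
 \frac1{V_K}=\Sigma_1^T\Sigma_0^{-1}\Sigma_1=\max_{\alpha\ne0}\frac{(\alpha^T\Sigma_1)^2}{\alpha^T\Sigma_0\alpha}.
\]
This is nondecreasing in $K$ and equals $1/V_{\EX}$ at $K=0$. Under (C5), conditioning on $X$ shows that $\Sigma_1=-E\Psi S$. Then (\ref{dual}) gives $1/V_K\le I(\theta)$, while (\ref{att}) and Step 4 give $\lim_K1/V_K\ge cJ_1\ge cI(\theta)$. \hfill$\Box$

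\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ayub, K., Song, W. (2021). Extrapolation estimation for parametric regression with normal measurement error. arXiv:2107.04923.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. {\it Comm. Pure Appl. Math.} 14, 187--214.

Bickel, P.J., Klaassen, C.A.J., Ritov, Y., Wellner, J.A. (1993). {\it Efficient and Adaptive Estimation for Semiparametric Models.} Johns Hopkins University Press.

Butucea, C., Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 393--421.

Cook, J.R., Stefanski, L.A. (1994). Simulation-extrapolation estimation in parametric measurement error models. {\it J. Amer. Statist. Assoc.} 89, 1314--1328.

de Castro, Y., Gamboa, F. (2012). Exact reconstruction using Beurling minimal extrapolation. {\it J. Math. Anal. Appl.} 395, 336--354.

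Fan, J., Truong, Y.K. (1993). Nonparametric regression with errors in variables. {\it Ann. Statist.} 21, 1900--1925.

Gorczyca, M.T., McDonald, T.M., Sefas, J.D. (2024). A corrected score function framework for modelling circadian gene expression. arXiv:2401.01998.

Hansen, L.P. (1982). Large sample properties of generalized method of moments estimators. {\it Econometrica} 50, 1029--1054.

Karlin, S., Studden, W.J. (1966). {\it Tchebycheff Systems: With Applications in Analysis and Statistics.} Interscience.

Lo, P., Khoo, Y. (2024). Method of moments for estimation of noisy curves. arXiv:2410.23220.

Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. {\it Biometrika} 77, 127--137.

Paley, R.E.A.C., Wiener, N. (1934). {\it Fourier Transforms in the Complex Domain.} American Mathematical Society.

Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. {\it Comm. Statist. Theory Methods} 18, 4335--4358.

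Taupin, M.-L. (2001). Semi-parametric estimation in the nonlinear structural errors-in-variables model. {\it Ann. Statist.} 29, 66--93.

Tsiatis, A.A., Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. {\it Biometrika} 91, 835--848.

Weller, D.S., Goyal, V.K. (2011). On the estimation of nonrandom signal coefficients from jittered samples. {\it IEEE Trans. Signal Process.} 59, 587--597.

Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. {\it Ann. Statist.} 48, 1981--2007.
\par}

\end{document}
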